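# Joint Missingness and the Complexity of Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of a known experimental design limit the precision of design-based estimation, allowing arbitrary dependence among assignments and any correctly specified exposure mapping. Suppose that the probability of observing none of a set of potential outcomes decays geometrically in the size of the set. We prove that observations can then be discarded at random, without looking at outcomes, so that inverse probability weighting is unbiased and satisfies a Bernstein-type inequality. The retention rate is within a logarithmic factor of the decay rate, and this factor is necessary. We then characterize the best sub-Gaussian error constant over all estimators, uniformly over confidence levels, for sums and differences of arm means. Under a known second-moment bound, it lies between $\kappa$ and $C\kappa\log(e+\kappa)$, where $\kappa$ is an explicit function of the joint-missingness probabilities. Both orders are attained. For higher moments and bounded outcomes, an analogous characterization holds up to a squared logarithm of the number of potential outcomes.

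**Keywords:** Design-based inference, interference, overlap, minimax estimation.

## 1. Introduction

Design-based guarantees for complex experiments usually rest on two conditions. Every relevant potential outcome must have a reasonable chance of being observed, and the observation indicators must be weakly dependent. Chang (2023) combines the two in a single number. Let $\Omega$ be the covariance matrix of the inverse-probability weighted (IPW) assignment indicators. Its largest eigenvalue $\sigma_{\max}(\Omega)$ bounds the convergence rate of a large class of estimators, and Chang proposes it as a measure of experimental complexity.

This eigenvalue is the normalized worst-case variance of one estimator. A large value may mean that the experiment is uninformative, or only that IPW uses it poorly. To tell these cases apart, we need to know what the best estimator can do under a given design.

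One obstruction applies to every estimator. If a large set of potential outcomes is entirely unobserved with appreciable probability, their contribution to the estimand cannot be learned on that event. Karwa and Airoldi (2026) build general minimax lower bounds on this observation. We prove a converse. For sub-Gaussian error bounds over moment classes, joint missingness is the only obstruction, up to logarithmic factors. The paper makes three contributions.

The first is a thinning theorem (Theorem 1). Suppose each set $T$ of potential outcomes is entirely unobserved with probability at most $(1-p)^{|T|}$. This condition allows $\sigma_{\max}(\Omega)$ to be proportional to the sample size. Nevertheless, the observed sample contains a random subsample with inclusion probabilities of order $p/\log(8/p)$ whose linear statistics concentrate as they would under independent sampling, up to constants. For fixed $p$, this gives unbiased $\sqrt n$-consistent estimation with no further assumption on dependence.

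The second is a characterization of complexity that is not tied to an estimator (Theorem 2). Let $\mathcal C_2$ be the smallest constant such that, for every $\alpha\le 1/e$, error $\sqrt{\mathcal C_2\log(1/\alpha)/n}$ is achievable with probability $1-\alpha$ over outcomes with second moment at most one. For every design, and every sum or difference of two or more arm means,
$$
\kappa_2\le \mathcal C_2\le C\kappa_2\log(e+\kappa_2),\qquad 
\kappa_2=\max_{T\neq\emptyset}\frac{|T|}{\log\{e/\Pr(T\text{ is entirely unobserved})\}} .
$$
The upper bound is attained by IPW with clipped outcomes on the thinned sample. For higher moments and bounded outcomes we prove the analogous statement with a squared logarithm of the number of potential outcomes.

The third is sharpness (Theorem 3). We give a Bernoulli experiment, with exposure defined by the number of treated neighbors, in which $\kappa_2=O(n/\log n)$ and no estimator is uniformly consistent. It shows that the logarithms in the thinning theorem and in the display above are necessary.

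Two limitations should be kept in mind. The characterization is uniform over confidence levels. For mean squared error, or at one fixed level, $\kappa_2$ gives only an upper bound. Also, our constants are large, and the thinning solves a convex program that may have exponential size.

### 1.1 Literature Review

We use the exposure-mapping framework of Aronow and Samii (2017). Spectral analyses of general designs are developed by Middleton (2021), Chang (2023) and Harshaw et al. (2024).

The closest work is Karwa and Airoldi (2026). For bounded outcomes, they bound minimax mean squared error from below by joint-missingness probabilities, and obtain matching upper bounds under further conditions or in particular models. Our lower bound is their indistinguishability argument applied to error quantiles. The upper bounds for arbitrary designs are our contribution. Kandiros, Harshaw and Sävje (2026) study moment classes like ours when the design can also be chosen. Kandiros et al. (2024) apply IPW to a subset of the observed exposures under a design built for that purpose. Chen, Valiant and Valiant (2020) and Brown-Cohen (2021) give algorithms for approximately optimal linear estimators under a given sampling distribution. Our error criterion follows Catoni (2012) and Devroye et al. (2016).

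Geometric joint missingness says that the unobserved set is *spread* in the sense of Frankston et al. (2021). It is known to imply one-sided Chernoff bounds (Panconesi and Srinivasan, 1997), and we use the random-subset proof of Impagliazzo and Kabanets (2010). Those bounds say that no set is badly undersampled. Estimation also requires control of oversampling and cancellation between outcomes of opposite sign.

The proof uses optimizers of the information bottleneck (Witsenhausen and Wyner, 1975; Tishby, Pereira and Bialek, 1999) and the duality between data processing and moment inequalities (Ahlswede and Gács, 1976). It is related to decompositions of a measure into concentrated components (Austin, 2018) and to the margin argument of Schapire et al. (1998). Integration over scales was suggested by information-theoretic treatments of chaining (Liu, 2025; Zadik, 2026). We prove the decomposition that we need in Lemma 2.

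Section 2 gives the setup and Section 3 gives examples. Section 4 states the thinning theorem, and Section 5 the results on complexity. Proofs are in the appendices.

## 2. Setup and Notation

There are $n$ units and $k$ arms. Unit $i$ has fixed potential outcomes $y_i(1),\dots,y_i(k)$. The indicator $D_{ai}$ records whether unit $i$ is in arm $a$, and each unit is in exactly one arm. Under interference, the arms are the values of a correctly specified exposure mapping. The joint law of the indicators is known and arbitrary. Assignment probabilities may be zero.

Fix a contrast $c\in\{-1,0,1\}^k$ with at least two nonzero entries. Other nonzero coefficients can be absorbed into the outcomes, at the cost of constants depending on $c$. Call the elements of $\mathcal J=\{(a,i):c_a\ne0\}$ *cells*, and let $N=|\mathcal J|$. For $j=(a,i)$, put $z_j=c_ay_i(a)$. The estimand and the observed set are
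$$
\mu=\frac1n\sum_{j\in\mathcal J}z_j,\qquad S=\{j\in\mathcal J:D_j=1\}.
$$
Let $P$ be the law of $S$. For $T\subseteq\mathcal J$, define
$$
m(T)=P(S\cap T=\emptyset),\qquad \ell(T)=\log\{e/m(T)\}\in[1,\infty].
$$

For $2\le q<\infty$, let $\mathcal Z_q=\{z:n^{-1}\sum_j|z_j|^q\le1\}$. Let $\mathcal Z_\infty=[-1,1]^{\mathcal J}$, with the convention $1/\infty=0$. An estimator is any measurable function of the assignment, the observed outcomes and independent randomness. It may depend on the design, on $q$ and on the level $\alpha$. Define
$$
R_q(\alpha)=\inf\Big\{r:\ \text{some }\hat\mu\text{ satisfies }\sup_{z\in\mathcal Z_q}\Pr(|\hat\mu-\mu|>r)\le\alpha\Big\}.
$$

**Definition 1.** The *sub-Gaussian complexity* and the *missingness index* of the design are
$$
\mathcal C_q=\sup_{0<\alpha\le1/e}\frac{nR_q(\alpha)^2}{\log(1/\alpha)},\qquad
\kappa_q=\max_{T\ne\emptyset}\frac{n\,(|T|/n)^{2-2/q}}{\ell(T)} .
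$$

Some cell is unobserved with probability at least $1/2$. Hence
$$
n\kappa_q\ge n^{2/q}/2,\qquad\text{and in particular }\kappa_2\ge1/2. \tag{1}
$$

The letter $C$ denotes a universal constant that may change between occurrences. We write $x^+=\max(x,0)$, $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

## 3. Examples

The examples have two arms and $c=(1,-1)$.

**Example 1 (Clusters).** Assign clusters of size $K$ by independent fair coins. Taking $T$ to be one arm of one cluster gives $\kappa_2\ge K/2$. Hoeffding's inequality for IPW gives $\mathcal C_2\le8K$. Together with the bound $\kappa_2\le\mathcal C_2$ of Theorem 2, this shows that both quantities have order $K$.

**Example 2 (Random saturation).** Choose a treatment probability of $1/3$ or $2/3$ by a fair coin, then assign units independently. Distinct weighted indicators in the same arm have covariance $1/9$, so $\sigma_{\max}(\Omega)\ge n/9$. However, $m(T)\le(2/3)^{|T|}$, so $\kappa_2<3$. Here IPW can be repaired by conditioning on the saturation; see Karwa and Airoldi (2026) for a related example. Theorem 1 requires no such conditional independence.

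**Example 3 (Zero probabilities).** Chang's application reports an infinite value of the spectral measure when some units can never receive an exposure. Since $\ell\ge1$, a collection of $K$ unobservable cells adds at most $K$ to the index $\kappa_2$ of the remaining cells.

**Example 4 (Pairwise independence).** Index the units by the nonzero vectors of $\mathbb F_2^d$. Assign each by its inner product with one uniformly random vector. Then $\sigma_{\max}(\Omega)=2$, so IPW has mean squared error $O(1/n)$ on $\mathcal Z_2$. But one arm is empty with probability $1/(n+1)$, so $\kappa_2\ge n/\log\{e(n+1)\}$. Thus a bounded eigenvalue does not give sub-Gaussian errors, and $\kappa_2/n$ is not a lower bound on mean squared error.

## 4. Estimation by Thinning

A *thinning* is a random subset $\tilde S\subseteq S$ generated from $S$ and independent randomness. It is applied at the analysis stage and does not use the outcomes. Write $\tilde D_j=\mathbf 1\{j\in\tilde S\}$.

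**Assumption 1 (Joint overlap).** There are $p_j\in(0,1]$ and $u\ge0$ such that
$$
m(T)\le e^u\prod_{j\in T}(1-p_j)\qquad\text{for all }T\subseteq\mathcal J .
$$

The assumption is preserved by any enlargement of the observed set, however dependent the additional observations are.

**Theorem 1.** *Let $S$ be any random subset of a finite set $\mathcal J$ that satisfies Assumption 1, and put*
$$
\rho_j=\frac{p_j}{24000\,\log(8/p_j)} .
$$
*There is a thinning such that, for all $\xi\in[-1,1]^{\mathcal J}$,*
$$
\mathrm E\exp\Big\{\sum_j\xi_j(\tilde D_j-\rho_j)\Big\}\le\exp\Big\{u+\sum_j\rho_j\xi_j^2\Big\}. \tag{2}
$$

**Remark 1.** A condition of this form is necessary. Taking $\xi=-\tfrac12\mathbf 1_T$ in (2) gives $m(T)\le\exp(u-\sum_{j\in T}\rho_j/4)$.

**Corollary 1.** *Suppose Assumption 1 holds with $u=0$ and $p_j=p$ for all $j$. Let $\rho$ be the common value of $\rho_j$, and let $\hat\mu=(n\rho)^{-1}\sum_j\tilde D_jz_j$.*

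*(i) Every cell is retained with probability exactly $\rho$, and $\tilde\Omega=\mathrm{Var}(\tilde D/\rho)$ satisfies $\sigma_{\max}(\tilde\Omega)\le2/\rho$. For every $z$, the estimator $\hat\mu$ is unbiased and has variance at most $2\|z\|_2^2/(n^2\rho)$.*

*(ii) Consider a sequence of such designs with $p$ and $k$ fixed, $n^{-1}\sum_jz_j^4=O(1)$ and $\liminf n^{-1}\sum_jz_j^2>0$. Put $\hat V=\rho^{-2}\sum_j\tilde D_jz_j^2$. For fixed $\alpha\in(0,1)$, the interval*
$$
\hat\mu\pm\frac2n\sqrt{\hat V\log(2/\alpha)}
$$
*has asymptotic coverage at least $1-\alpha$.*

**Remark 2.** Part (i) gives the thinned sample the bounded-eigenvalue property that Chang (2023) uses for $\sqrt n$-consistency. Part (ii) needs neither positive joint assignment probabilities nor a condition on fourth moments of the design. The extra randomization in part (i) can be removed: replacing $\tilde D_j$ by $\mathrm E[\tilde D_j\mid S]$ preserves unbiasedness, the variance bound and (2), by Jensen's inequality.

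## 5. Experimental Complexity and Optimality

### 5.1 Characterization

**Theorem 2.** *For every design in the setup of Section 2, the following hold.*

*(i) We have*
$$
\kappa_2\le\mathcal C_2\le C\kappa_2\log(e+\kappa_2).
$$
*The upper bound is attained by IPW with clipped outcomes on a thinning that does not depend on $\alpha$. One such estimator has mean squared error at most $C\kappa_2\log(e+\kappa_2)/n$ on $\mathcal Z_2$.*

*(ii) For $2<q\le\infty$,*
$$
\kappa_q\le\mathcal C_q\le C\kappa_q\log^2N .
$$

Part (i) has two immediate consequences for sequences of designs. First, $\mathcal C_2=O(1)$ if and only if $\kappa_2=O(1)$. Second, an estimator that is uniformly consistent on $\mathcal Z_2$ exists whenever $\kappa_2=o(n/\log n)$.

### 5.2 Sharpness

Let $d$ be a multiple of 8. Consider a bipartite experiment with $d$ intervention nodes and $n=2^d$ outcome units, one for each neighborhood $x\subseteq\{1,\dots,d\}$. Nodes are treated by independent fair coins, and $Z$ is the treated set. Unit $x$ is in arm 1 if $|x\cap Z|=d/8$ and in arm 2 otherwise. Take $c=(1,-1)$.

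**Theorem 3.** *There is a universal $\varepsilon>0$ such that the following hold for all large $d$ and all $q\in[2,\infty]$.*

*(i) This design has $\kappa_q\le Cn/\log n$.*

*(ii) Every estimator satisfies $\sup_{z\in\mathcal Z_q}\Pr(|\hat\mu-\mu|>\varepsilon)\ge1/2$. Hence*
$$
\mathcal C_q\ge\varepsilon^2n\ge C^{-1}\kappa_q\log(e+\kappa_q).
$$

*Moreover, for arbitrarily small $p$ there are designs satisfying Assumption 1 with $u=0$ and $p_j=p$ for which every thinning that satisfies (2) with a common rate $\rho$ has $\rho\le Cp/\log(1/p)$.*

Example 1 and Theorem 3 show that both bounds in Theorem 2(i) have the correct order. For $q>2$, one logarithm is necessary. We do not know whether the second is.

### 5.3 The index as an input for design

Since $m(T)$ is linear in the design, the constraint $\kappa_2\le\kappa$ is the system of linear inequalities $m(T)\le e^{1-|T|/\kappa}$. Suppose a design attains the smallest value $\kappa^*$ of $\kappa_2$ in a given class. By Theorem 2(i), this design followed by thinned, clipped IPW has a sub-Gaussian constant within $C\log(e+\kappa^*)$ of the best achievable by any design in the class with any estimator.

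## Appendix A. Auxiliary Lemmas

We use the Gibbs variational formula on a finite set:
$$
\log\mathrm E_R\,e^{g}=\max_{R'\ll R}\{\mathrm E_{R'}g-\mathrm{KL}(R'\|R)\}. \tag{3}
$$
We also use the minimax theorem of Sion (1958). For a continuous convex–concave function on a product of two convex sets, one of which is compact, the infimum and supremum can be exchanged.

Below, $Q$ is a joint law of $S$ and a finitely supported random vector $X$, with $Q_S\ll P$. Put
$$
\mathcal D(Q)=\mathrm{KL}(Q\,\|\,P\times Q_X)=I(S;X)+\mathrm{KL}(Q_S\|P).
$$
The first lemma reduces the construction of weights to an inequality about such laws.

**Lemma 1 (Duality).** *Let $\mathcal X$ be finite, let $\mathcal W$ be a nonempty convex set of maps from the support of $P$ to $\mathbb R^{\mathcal J}$, and let $g(w,S,x)$ be affine in $w$. Then*
$$
\inf_{w\in\mathcal W}\max_{x\in\mathcal X}\log\mathrm E_Pe^{g(w,S,x)}\le\sup_Q\inf_{w\in\mathcal W}\{\mathrm E_Q\,g(w,S,X)-\mathcal D(Q)\},
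$$
*where the supremum is over laws with $X\in\mathcal X$.*

*Proof.* For a law $\nu$ on $\mathcal X$, the quantity $\mathrm E_{P\times\nu}e^g$ is convex in $w$ and linear in $\nu$. By the minimax theorem, the left side equals $\sup_\nu\inf_w\log\mathrm E_{P\times\nu}e^g$. Apply (3), and exchange the infimum over $w$ with the maximum over $Q\ll P\times\nu$. Finally, $\mathrm{KL}(Q\|P\times\nu)=\mathcal D(Q)+\mathrm{KL}(Q_X\|\nu)\ge\mathcal D(Q)$. ∎

The next lemma gives a summary $F_\gamma$ of $S$ for each scale $\gamma$. Given this summary, conditional means of $X$ concentrate like averages of $1/\gamma$ independent draws. The information in the summaries is integrable over scales, which is why Theorem 1 has no dependence on $N$.

**Lemma 2 (Decomposition).** *For each $\gamma>0$ there is a finite-valued random variable $F_\gamma$, conditionally independent of $X$ given $S$, with the following properties.*

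*(i) For every real function $\phi$,*
$$
\mathrm E\big[\exp\{\gamma^{-1}\mathrm E[\phi(X)\mid S]\}\,\big|\,F_\gamma\big]\le\big(\mathrm E[e^{\phi(X)}\mid F_\gamma]\big)^{1/\gamma}. \tag{4}
$$

*(ii) The function $I_\gamma=I(S;F_\gamma)$ is nonincreasing, and $\int_0^\infty I_\gamma\,d\gamma\le I(S;X)$.*

*Proof.* For a law $R$ on the support of $Q_S$, let $\nu_R=\sum_AR(A)\,Q_{X\mid S=A}$. Choosing $F$ amounts to choosing a finite mixture representation $Q_S=\sum_f\omega_fR_f$. Here $R_f$ is the law of $S$ given $F=f$, and $\nu_{R_f}$ is then the law of $X$ given $F=f$. We have
$$
I(X;F)-\gamma I(S;F)=\sum_f\omega_fG(R_f),\qquad G(R)=\mathrm{KL}(\nu_R\|Q_X)-\gamma\,\mathrm{KL}(R\|Q_S).
$$
The function $G$ is continuous on a simplex, so the convex hull of its graph is compact. The displayed objective therefore has a maximizer $F_\gamma$. Call the maximum $\Phi(\gamma)$. Constant $F$ and the data processing inequality give $0\le\Phi(\gamma)\le I(S;X)$.

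(i) Fix $f$ with $\omega_f>0$, and let $R\ll R_f$. For small $\eta>0$, write $R_f=\eta R+(1-\eta)R'$ with $R'$ a probability law. Splitting $R_f$ in this way cannot increase the objective. By the chain rule,
$$
\eta\,\mathrm{KL}(\nu_R\|\nu_{R_f})+(1-\eta)\mathrm{KL}(\nu_{R'}\|\nu_{R_f})\le\gamma\{\eta\,\mathrm{KL}(R\|R_f)+(1-\eta)\mathrm{KL}(R'\|R_f)\}.
$$
Since $\mathrm{KL}(R'\|R_f)=O(\eta^2)$, dividing by $\eta$ and letting $\eta\to0$ gives $\mathrm{KL}(\nu_R\|\nu_{R_f})\le\gamma\,\mathrm{KL}(R\|R_f)$. By (3),
$$
\gamma^{-1}\mathrm E_{\nu_R}\phi-\mathrm{KL}(R\|R_f)\le\gamma^{-1}\log\mathrm E_{\nu_{R_f}}e^\phi .
$$
Note that $\mathrm E_{\nu_R}\phi$ is the mean of $\mathrm E[\phi(X)\mid S]$ under $R$. Maximizing over $R$ and using (3) again gives (4).

(ii) For $\gamma'<\gamma$, use each maximizer as a candidate in the other problem. This gives
$$
(\gamma-\gamma')I_\gamma\le\Phi(\gamma')-\Phi(\gamma)\le(\gamma-\gamma')I_{\gamma'}.
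$$
So $I_\gamma$ is nonincreasing. Summing over fine partitions gives $\int_a^bI_\gamma\,d\gamma=\Phi(a)-\Phi(b)\le I(S;X)$ for $0<a<b$. ∎

When $X\in[-1,1]^{\mathcal J}$ and $\gamma$ is fixed, write $F=F_\gamma$ and
$$
v_j=\mathrm E[X_j\mid S],\quad b_j=\mathrm E[X_j^2\mid S],\quad\bar v_j=\mathrm E[v_j\mid F],\quad\bar b_j=\mathrm E[b_j\mid F].
$$

**Lemma 3 (Conditional tails).** *Suppose $X\in[-1,1]^{\mathcal J}$.*

*(i) For $|\lambda|\le1$, $\ \mathrm E[e^{\lambda(v_j-\bar v_j)/\gamma}\mid F]\le e^{\lambda^2\bar b_j/\gamma}$.*

*(ii) For $s\ge2\gamma$,*
$$
Q(v_j-\bar v_j>s\mid F)\le\min(1,e\bar b_j/s)^2\le42\,\mathrm E\Big[\Big(\frac{b_j}{b_j+s}\Big)^2\,\Big|\,F\Big].
$$

*Proof.* We drop the index $j$. Part (i) follows from (4) and $e^{\lambda x}\le1+\lambda x+\lambda^2x^2$.

Part (ii) is trivial if $\bar b=0$, and its first inequality is trivial if $e\bar b\ge s$. Otherwise put $\lambda=\log(s/\bar b)>0$. For $|x|\le1$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$. By (4) and Markov's inequality,
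$$
Q(v-\bar v>s\mid F)\le\exp\{(e^\lambda\bar b-\lambda s)/\gamma\}=(e\bar b/s)^{s/\gamma}\le(e\bar b/s)^2 .
$$

For the second inequality, take $\phi=\lambda X_j^2$ in (4) and expand the logarithms to second order at $\lambda=0$. This gives $\mathrm{Var}(b\mid F)\le\gamma\,\mathrm{Var}(X_j^2\mid F)\le s\bar b$. By the Cauchy–Schwarz inequality,
$$
\mathrm E\Big[\frac b{b+s}\,\Big|\,F\Big]\ge\frac{\bar b^2}{\mathrm E[b(b+s)\mid F]}\ge\frac{\bar b}{\bar b+2s}.
$$
For $x\ge0$ we have $\min(1,ex)\le(2e+1)x/(x+2)$. Apply this with $x=\bar b/s$, and use Jensen's inequality and $(2e+1)^2<42$. ∎

**Lemma 4 (Main inequality).** *Under Assumption 1, put $L_j=\log(8/p_j)$ and $\beta_j=p_j/(12L_j)$. If $X\in[-1,1]^{\mathcal J}$, then under $Q$,*
$$
\sum_j\beta_j\,\mathrm Ev_j^+\le\mathrm E\sum_{j\in S}v_j^++168\sum_j\beta_j\,\mathrm EX_j^2+\mathcal D(Q)+u .
$$

*Proof.* Write $p(T)=\sum_{j\in T}p_j$. For a fixed set $T$, let $T'$ contain each element of $T$ independently with probability $1/2$. Then
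$$
\mathrm E_P2^{-|S\cap T|}=\mathrm E\,m(T')\le e^u\prod_{j\in T}(1-p_j/2)\le e^{u-p(T)/2}. \tag{5}
$$

Fix $\gamma\in(0,1)$ and put $s_j=L_j\gamma$, so that $s_j\ge2\gamma$. Define the $F$-measurable set
$$
T=\{j:\bar v_j>3s_j,\ \bar b_j\le s_j\}.
$$
The law of $(S,F)$ has relative entropy $I_\gamma+\mathrm{KL}(Q_S\|P)$ with respect to $P\times Q_F$. By (3), (5) and $\log2<1$,
$$
\tfrac12\mathrm E\,p(T)\le\mathrm E|S\cap T|+I_\gamma+\mathrm{KL}(Q_S\|P)+u. \tag{6}
$$

On the event $j\in T$, Lemma 3(i) with $\lambda=-1$ gives
$$
Q(v_j\le s_j\mid F)\le e^{(\bar b_j-2s_j)/\gamma}\le e^{-L_j}=p_j/8.
$$
Hence $\mathrm E|S\cap T|\le\mathrm E\,\#\{j\in S:v_j>s_j\}+\mathrm E\,p(T)/8$. Substituting in (6),
$$
\mathrm E\,p(T)\le3\big[\mathrm E\,\#\{j\in S:v_j>s_j\}+I_\gamma+\mathrm{KL}(Q_S\|P)+u\big]. \tag{7}
$$

If $j\notin T$, then either $\bar b_j>s_j$ or $\bar v_j\le3s_j$. In both cases $Q(v_j>4s_j\mid F)\le\min(1,e\bar b_j/s_j)^2$: trivially in the first, and by Lemma 3(ii) in the second. The second inequality of Lemma 3(ii) now gives
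$$
\sum_jp_j\,Q(v_j>4L_j\gamma)\le\mathrm E\,p(T)+42\sum_jp_j\,\mathrm E\Big(\frac{b_j}{b_j+L_j\gamma}\Big)^2. \tag{8}
$$

Insert (7) in (8) and integrate over $\gamma\in(0,1)$. The variables $v_j$ and $b_j$ do not depend on $\gamma$, and
$$
\int_0^1\mathbf 1\{v_j>K\gamma\}\,d\gamma=\frac{v_j^+}{K}\quad(K\ge1),\qquad\int_0^\infty\Big(\frac{b_j}{b_j+L_j\gamma}\Big)^2d\gamma=\frac{b_j}{L_j}.
$$
With Lemma 2(ii) and $L_j\ge1$, we obtain
$$
\sum_j\frac{p_j}{4L_j}\mathrm Ev_j^+\le3\Big[\mathrm E\sum_{j\in S}v_j^++\mathcal D(Q)+u\Big]+42\sum_j\frac{p_j}{L_j}\mathrm EX_j^2 .
$$
Dividing by 3 completes the proof. ∎

## Appendix B. Proofs for the Results in Section 4

### B.1 Proof of Theorem 1

Let $\mathcal W$ be the compact convex set of maps $w$ with $w(S)\in[0,1]^{\mathcal J}$ and $w_j(S)=0$ for $j\notin S$. Define
$$
g(w,S,x)=\sum_jx_j\{\beta_j-w_j(S)\}-168\sum_j\beta_jx_j^2 .
$$
If $X\in[-1,1]^{\mathcal J}$, Lemma 4 gives
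$$
\inf_{w\in\mathcal W}\mathrm E_Q\,g=\sum_j\beta_j\mathrm Ev_j-\mathrm E\sum_{j\in S}v_j^+-168\sum_j\beta_j\mathrm EX_j^2\le\mathcal D(Q)+u .
$$
By Lemma 1 and compactness, for each finite $\mathcal X\subset[-1,1]^{\mathcal J}$ some $w\in\mathcal W$ satisfies
$$
\mathrm E_Pe^{g(w,S,x)}\le e^u \tag{9}
$$
for all $x\in\mathcal X$. Each constraint defines a closed subset of $\mathcal W$. By the finite intersection property, a single $w$ satisfies (9) for all $x\in[-1,1]^{\mathcal J}$.

Put $\eta=1/2000$, so that $\rho_j=\eta\beta_j$. Given $S$, retain the cells independently with probabilities $\eta w_j(S)$. For $\xi\in[-1,1]^{\mathcal J}$, apply (9) with $x_j=-\eta(e^{\xi_j}-1)$:
$$
\begin{aligned}
\mathrm E\,e^{\sum_j\xi_j\tilde D_j}&\le\mathrm E\exp\Big\{\eta\sum_jw_j(S)(e^{\xi_j}-1)\Big\}\\
&\le\exp\Big\{u+\sum_j\rho_j(e^{\xi_j}-1)+168\eta\sum_j\rho_j(e^{\xi_j}-1)^2\Big\}.
\end{aligned}
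$$
On $[-1,1]$ we have $e^x-1-x\le0.72x^2$ and $(e^x-1)^2\le3x^2$. Since $0.72+504\eta<1$, (2) follows. ∎

### B.2 Proof of Corollary 1

(i) When $u=0$, both sides of (2) equal one at $\xi=0$. Comparing first-order terms gives $\mathrm E\tilde D_j=\rho$. Comparing second-order terms gives $\mathrm{Var}(\xi'\tilde D)\le2\rho\|\xi\|_2^2$. The claims follow.

(ii) Let $V=\|z\|_2^2/\rho$, which has exact order $n$. By part (i), $\mathrm E\hat V=V$ and $\mathrm{Var}(\hat V)\le2\rho^{-3}\sum_jz_j^4=O(n)$. So $\hat V/V\to1$ in probability.

Fix $t>0$ and take $\xi_j=\pm\sqrt{t/V}\,z_j/\rho$. These lie in $[-1,1]$ for large $n$, because $\max_j|z_j|=O(n^{1/4})$. By (2),
$$
\Pr\big(n|\hat\mu-\mu|>2\sqrt{tV}\big)\le2e^{-t}.
$$
The limit superior of the noncoverage probability is therefore at most $2e^{-t}$ for every $t<\log(2/\alpha)$. Let $t\uparrow\log(2/\alpha)$. ∎

## Appendix C. Proofs for the Results in Section 5

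### C.1 Proof of the lower bounds in Theorem 2

Take a nonempty $T$ with $m(T)>0$. The vectors $z^\pm=\pm(n/|T|)^{1/q}\mathbf 1_T$ lie in $\mathcal Z_q$. Their estimands are $\pm\Delta$, where $\Delta=(|T|/n)^{1-1/q}$. Set all outcomes outside $\mathcal J$ to zero.

The two vectors generate the same data when $S\cap T=\emptyset$. For $r<\Delta$, any estimator therefore has error greater than $r$ with probability at least $m(T)/2$ under one of them. With $\alpha=m(T)/e$, we obtain $R_q(\alpha)\ge\Delta$ and $\log(1/\alpha)=\ell(T)$. Maximizing over $T$ gives $\mathcal C_q\ge\kappa_q$. ∎

### C.2 Proof of the upper bounds in Theorem 2(i)

Put $p=1/(1+\kappa_2)$. Then $m(T)\le e^{1-|T|/\kappa_2}\le e(1-p)^{|T|}$. Theorem 1 applies with $u=1$. By (1), its common rate satisfies $1/\rho\le C\kappa_2\log(e+\kappa_2)$.

Let $t=\log(1/\alpha)\ge1$ and $\tau=\sqrt{n\rho/t}$. Let $z_j^\tau$ be $z_j$ clipped to $[-\tau,\tau]$, and define
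$$
\hat\mu=\frac1{n\rho}\sum_j\tilde D_jz_j^\tau,\qquad W=\frac1\tau\sum_j(\tilde D_j-\rho)z_j^\tau .
$$
Since $|z_j-z_j^\tau|\le z_j^2/(4\tau)$, for $z\in\mathcal Z_2$ we have
$$
|\hat\mu-\mu|\le\frac{\tau|W|}{n\rho}+\frac1{4\tau}.
$$
By (2), $\Pr(|W|>b)\le2e^{1+t-b}$. At $b=4t$ this is at most $\alpha$, so $R_2(\alpha)\le5\sqrt{t/(n\rho)}$. Hence
$$
\mathcal C_2\le25/\rho. \tag{10}
$$
This argument applies to any thinning that satisfies (2) with $u\le1$ and a common rate $\rho$.

For $t=1$, the same tail bound gives $\mathrm EW^2\le C$. The mean squared error is then at most $C/(n\rho)$. ∎

### C.3 Proof of the upper bound in Theorem 2(ii)

**Step 1: Reduction to a finite class.** Put $B=\sqrt{n\kappa_q}$, $L=2\log N\ge1$ and $t=\log(1/\alpha)\ge1$. Define $M$ and $\tau$ by
$$
n^{1/q}M^{1-1/q}=B\sqrt t,\qquad\tau=(n/M)^{1/q}.
$$
Then $\tau M=B\sqrt t$. By (1), $B\ge2^{-1/2}$ and $M\ge1/2$, so $\tau\le2B\sqrt t$. For every $T$,
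$$
n^{1/q}|T|^{1-1/q}\le B\sqrt{\ell(T)},\qquad\tau|T|\le B\sqrt t\,\{1+\ell(T)/t\}. \tag{11}
$$
The first inequality is the definition of $\kappa_q$. It implies $|T|/M\le\{\ell(T)/t\}^{1/(2-2/q)}$, which gives the second.

For $z\in\mathcal Z_q$, clip each coordinate to $[-\tau,\tau]$, round it toward zero to a multiple of $1/N$, and divide by $\tau$. Call the result $x(z)$. These vectors form a finite symmetric set $\mathcal X\subset[-1,1]^{\mathcal J}$ with $\tau\mathcal X\subset\mathcal Z_q$. The total clipping error is at most $n\tau^{1-q}=B\sqrt t$ if $q<\infty$, and is zero if $q=\infty$. Hence
$$
\sum_j|z_j-\tau x_j(z)|\le B\sqrt t+1\le3B\sqrt t. \tag{12}
$$

**Step 2: The dual inequality.** Suppose that, $Q$-almost surely, $X\in\mathcal X$ and $v_j\le0$ for all $j\in S$. Write $\mathcal D=\mathcal D(Q)$. We show that, for a universal $C_1$,
$$
\tau\,\mathrm E\sum_jv_j^+\le C_1LB\sqrt t\,(1+\mathcal D/t). \tag{13}
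$$

For $s\in(0,1]$, apply Lemma 2 with $\gamma=s^2/L$. Write $\sigma_j=b_j^{1/2}$ and $\bar\sigma_j=\bar b_j^{1/2}$. Let $\mathcal G_s$ be the event that, for all $j$,
$$
|v_j-\bar v_j|\le2s\bar\sigma_j+2s^2\qquad\text{and}\qquad\bar\sigma_j\le2\sigma_j+2s .
$$
For each $j$, the first inequality fails with probability at most $2e^{-L}$, by Lemma 3(i) with $\lambda=\pm\min(1,s/\bar\sigma_j)$. For the second, use (4) with $\phi=-X_j^2$ and the bound $e^{-x}\le1-x/2$ on $[0,1]$. This gives $Q(b_j<\bar b_j/2-s^2\mid F)\le e^{-L}$. Thus $Q(\mathcal G_s^c)\le3Ne^{-L}=3/N$.

Define
$$
T_s=\{j:\bar v_j>2s\bar\sigma_j+2s^2\},\qquad A_s=\{j:v_j>8s\sigma_j+12s^2\}.
$$
On $\mathcal G_s$ we have $A_s\subseteq T_s$. On the same event, $v_j>0$ for all $j\in T_s$, so $T_s\cap S=\emptyset$.

Let $U_s$ equal $\ell(T_s)$ if $S\cap T_s=\emptyset$, and zero otherwise. The set $T_s$ is $F$-measurable, so $\mathrm Ee^{U_s}\le e+1$ under $P\times Q_F$. By (3),
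$$
\mathrm E_QU_s\le H(s):=I_{s^2/L}+\mathrm{KL}(Q_S\|P)+2 .
$$
Lemma 2(ii) gives $\int_0^1sH(s)\,ds\le L(\mathcal D+1)$.

Since $q\ge2$, Jensen's inequality gives $\tau\sigma\in\mathcal Z_q$. By Hölder's inequality, $\tau\sum_{j\in A_s}\sigma_j\le n^{1/q}|A_s|^{1-1/q}\le N$. Applying (11) to $T_s$ on $\mathcal G_s$, and the trivial bounds on its complement, yields
$$
\tau\,\mathrm E\sum_{j\in A_s}\sigma_j\le\min\{N,\ B\sqrt{H(s)}+3\},\qquad\tau\,\mathrm E|A_s|\le B\sqrt t\,\{1+H(s)/t\}+3\tau .
$$

Now use the identity $v_j^+=\int_0^1(8\sigma_j+24s)\mathbf 1\{j\in A_s\}\,ds$. For the term involving $\sigma_j$, use the bound $N$ when $s\le1/N$. On the remaining range, the Cauchy–Schwarz inequality gives
$$
\int_{1/N}^1\sqrt{H(s)}\,ds\le\Big(\log N\int_0^1sH(s)\,ds\Big)^{1/2}\le L\sqrt{\mathcal D+1}.
$$
Therefore
$$
\tau\,\mathrm E\sum_jv_j^+\le8\big\{4+BL\sqrt{\mathcal D+1}\big\}+24\big[B\sqrt t\,\{1+L(\mathcal D+1)/t\}+3\tau\big].
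$$
Since $\sqrt{\mathcal D+1}\le\sqrt t\,(1+\mathcal D/t)$, the bounds on $B$ and $\tau$ in Step 1 give (13).

**Step 3: The estimator.** Let $\mathcal W$ consist of all nonnegative maps $w$ with $w_j(S)=0$ for $j\notin S$. Put
$$
\lambda=\frac{\tau\sqrt t}{C_1LB},\qquad g(w,S,x)=\lambda\sum_j\{1-w_j(S)\}x_j .
$$
Then $\inf_w\mathrm E_Q\,g=-\infty$ unless, almost surely, $v_j\le0$ for all $j\in S$. In that case (13) gives $\inf_w\mathrm E_Q\,g\le t+\mathcal D$. By Lemma 1, some $w\in\mathcal W$ satisfies $\mathrm E_Pe^{g(w,S,x)}\le e^{2t}$ for all $x\in\mathcal X$.

Because $\mathcal X$ is symmetric, $\Pr(|g(w,S,x)|>4t)\le2e^{-2t}\le\alpha$ for each $x\in\mathcal X$. The estimator $\hat\mu=(\tau/n)\sum_jw_j(S)x_j(z)$ uses only observed outcomes. By (12), its error is at most $(4C_1L+3)B\sqrt t/n$ with probability at least $1-\alpha$. Hence $\mathcal C_q\le C\kappa_q\log^2N$. ∎

### C.4 Proof of Theorem 3

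We use the following case of the forbidden-intersection theorem of Frankl and Rödl (1987). There is $\delta>0$ such that, for all large multiples $d$ of 8, if $\mathcal A$ and $\mathcal B$ are families of subsets of $\{1,\dots,d\}$ and $|A\cap B|\ne d/8$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $|\mathcal A||\mathcal B|\le4^de^{-\delta d}$.

**Part (i).** Suppose first that $T$ contains only arm-1 cells. Apply the theorem to the units of $T$ and to the treated sets under which $T$ is unobserved. This gives $(|T|/n)\,m(T)\le e^{-\delta d}$. So either $|T|\le ne^{-\delta d/2}$ or $\ell(T)\ge\delta d/2$.

Suppose next that $T$ contains only arm-2 cells. It is unobserved only if all its units are in arm 1. Let $\mathcal E=\{|Z|\ge3d/8\}$. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le e^{-d/32}$, and on $\mathcal E$ at most $ne^{-d/128}$ units are in arm 1. So either $|T|\le ne^{-d/128}$ or $\ell(T)\ge d/32$.

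In both cases $|T|/\ell(T)\le Cn/d$. A general $T$ has at least half its cells in one arm, and $\ell$ is nondecreasing under inclusion. Hence $\kappa_2\le Cn/d$. Since $|T|\le2n$, we also have $\kappa_q\le2\kappa_2$.

**Part (ii).** Draw $\theta\sim N(0,1)$ and $g_1,\dots,g_d\sim N(0,1/d)$, independently of each other and of $Z$. Let $\chi_l(x)=2\cdot\mathbf 1\{l\in x\}-1$, and set
$$
y_x(1)=\sin\Big(\theta+\sum_lg_l\chi_l(x)\Big),\qquad y_x(2)=0 .
$$
These outcomes lie in every $\mathcal Z_q$. Averaging over $x$ gives $\mu=\sin\theta\prod_l\cos g_l$. Since $\sum_lg_l^2\to1$ and $\sum_lg_l^4\to0$ in probability, $\mu-e^{-1/2}\sin\theta\to0$ in probability.

Condition on a value of $Z$ in $\mathcal E$. Write $g=\bar g\mathbf 1_Z+g^\perp$, where $\bar g=|Z|^{-1}\sum_{l\in Z}g_l$. The variables $\theta$, $\bar g$ and $g^\perp$ are independent. Every unit in arm 1 satisfies $\sum_{l\in Z}\chi_l(x)=-\Delta$, where $\Delta=|Z|-d/4\ge d/8$. The observed data are therefore a function of
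$$
(Z,\ g^\perp,\ \theta-\Delta\bar g).
$$
We have $\mathrm{Var}(\Delta\bar g\mid Z)=\Delta^2/(d|Z|)\ge1/64$. Given this triple, $\theta$ is thus normal with variance at least $1/65$, and its density modulo $2\pi$ is bounded by a universal constant.

The Lebesgue measure of $\{\theta\in[0,2\pi):|e^{-1/2}\sin\theta-a|\le2\varepsilon\}$ is $O(\sqrt\varepsilon)$, uniformly in $a$. Choose $\varepsilon$ so that the conditional probability of each such event is at most $1/4$. Averaging over the prior and the design, every estimator then satisfies
$$
\Pr(|\hat\mu-\mu|>\varepsilon)\ge3/4-o(1).
$$
For large $d$, some outcome vector gives probability at least $1/2$. Thus $R_q(1/e)\ge\varepsilon$ and $\mathcal C_q\ge\varepsilon^2n$. Part (i) gives $\kappa_q\log(e+\kappa_q)\le Cn$.

**The retention rate.** Let $K=Cn/d\ge1$ be an upper bound on $\kappa_2$ from part (i). Form a new design that uses the design above with probability $1/2$, and otherwise assigns units to the two arms by independent fair coins. For nonempty $T$, the new design satisfies
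$$
m(T)\le\tfrac12\min\{1,e^{1-|T|/K}\}+\tfrac12\,2^{-|T|}\le e^{-|T|/(8K)}.
$$
Indeed, the middle expression is at most $3/4<e^{-1/4}$ when $|T|\le2K$, and at most $e^{-|T|/(2K)}$ otherwise. So Assumption 1 holds with $u=0$ and $p=1/(1+8K)$. As $d\to\infty$, we have $p\to0$, and $p/\log(1/p)$ has exact order $1/n$.

By part (ii), under the new design every estimator has error greater than $\varepsilon$ with probability at least $1/4>e^{-2}$ for some $z\in\mathcal Z_2$. Hence $\mathcal C_2\ge\varepsilon^2n/2$. If a thinning satisfies (2) with a common rate $\rho$, then (10) gives
$$
\rho\le\frac{50}{\varepsilon^2n}\le\frac{Cp}{\log(1/p)}.\qquad∎
$$
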